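# The cost of delineability in single cell construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several solvers for non-linear real arithmetic avoid a full *cylindrical algebraic decomposition (CAD)* by building *single cells* around sample points. These cells may overlap and need not be arranged in cylinders, so the classical lower bounds for CAD do not apply to them. They keep one requirement from CAD: each bound is a root function of a polynomial that is *delineable* on the underlying cell.

We ask how few such cells can cover a set in a fixed variable ordering, when the cells are chosen optimally and may use arbitrary auxiliary polynomials. For the complement of one hypersurface of degree $d$ in fixed dimension $n\ge2$, the worst case is $\Theta(d^{2^n-1})$. For $n\ge3$ this order is attained on an open set of polynomials. Over a slab, we give examples where the best cover saves only a fraction $O(1/d)$ of the open cells of a full CAD, although an arbitrarily close reducible polynomial needs just $O(d^{3n})$ cells.

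For every $\delta>0$ and large $n$ we also give a set in $\mathbb R^n$, defined by $O(n)$ polynomials of degree bounded in terms of $\delta$, which needs $2^{2^{(1-\delta)n}}$ cells. Without the delineability requirement this set is one cylindrical cell with analytic bounds.

**Keywords:** Cylindrical algebraic decomposition, Single cell construction, Delineability, Lower bounds, Satisfiability modulo theories

## 1. Introduction

This paper determines the worst-case number of single cylindrical cells needed to cover a semi-algebraic set in a fixed variable ordering. The bounds concern the cells themselves, so they hold whichever projection operator or heuristic produces them. We first give the context, and then describe our two contributions.

### 1.1. CAD and single cells

A CAD [6] divides $\mathbb R^n$ into cells stacked in cylinders, and its size can be doubly exponential in $n$ [3, 7]. NLSAT [8] and non-uniform CAD [2] instead generalize one sample point at a time. The refinement-based construction of Brown and Košta [4] and the levelwise construction of Nalbach et al. [11] do this with only part of the CAD projection.

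The levelwise construction leaves much freedom. One may choose the root ordering at each level, and may insert additional polynomials as bounds [13]. Its authors also observe a limitation [11, Section 6.4]. If a product $p_1p_2$ is perturbed to an irreducible polynomial, the two parts of its variety can no longer be treated separately, and the cell becomes smaller. They suggest weakening delineability as future work.

This raises the question we study. *How much can be lost by requiring delineable bounds, if every other choice is made optimally?* We write $N(X)$ for the least number of cells with such bounds that lie in $X$ and fill a dense part of it, in a fixed variable ordering.

### 1.2. First contribution: Single cells may save almost nothing

Fix $n\ge2$. We perturb a product of $d$ linear polynomials to an absolutely irreducible polynomial $P$ of degree less than $2d$. For $X=\{P\ne0,\ |x_1|<1\}$ we prove
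$$N(X)=\big(1+O(1/d)\big)\,2^n\,(d/2)^{2^n-1},$$
and the open cells of a full CAD already achieve this count (Theorem 5.1). Before the perturbation, $(d+2)^{3n}$ cells suffice.

The effect does not depend on singularities. For $n\ge3$, a lower bound of the same order holds on an open set of nonsingular polynomials (Theorem 5.2).

### 1.3. Second contribution: The double exponent in bounded degree

We give an explicit conjunction of $3k+5$ constraints of degree at most two, in $3k+3$ variables, whose solution set needs at least $2^{2^k}$ cells. With a larger constant degree the bound becomes $2^{2^{(1-\delta)n}}$ in $n$ variables, for any prescribed $\delta>0$ (Theorem 6.1). CAD gives the upper bound $2^{2^{n+o(n)}}$ for such inputs.

Each of these sets is a single cylindrical cell with analytic bounds. The whole loss is therefore due to delineability.

### 1.4. Plan of the paper

Section 2 fixes the definitions. Section 3 reviews earlier work and illustrates the idea, which Section 4 turns into a counting lemma. Sections 5 and 6 contain the two constructions. Section 7 discusses conflict explanations and variable orderings, and Section 8 concludes. Two technical proofs are in the appendices.

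## 2. Preliminaries

### 2.1. Notation

The variables are ordered $x_1\prec\dots\prec x_n$. Polynomials have real coefficients unless stated otherwise, and $Z(p)$ is the real zero set of $p$. *Almost every* means outside a semi-algebraic set with empty interior. The space $\mathbb R^0$ is a point.

### 2.2. Delineated cells and covers

A non-zero $p\in\mathbb R[x_1,\dots,x_j]$ is *delineable* on a connected set $B\subseteq\mathbb R^{j-1}$ if its zeros in $B\times\mathbb R$ form the graphs of finitely many continuous *root functions* $\theta_1<\dots<\theta_m$, each of constant multiplicity.

**Definition 2.1.** The set $\mathbb R^0$ is a *delineated cell*. A delineated cell in $\mathbb R^j$ is a section $\{x_j=\theta\}$ or a sector $\{\theta<x_j<\theta'\}$ over a delineated cell $B\subseteq\mathbb R^{j-1}$, called its *base*. For a sector we require $\theta<\theta'$ and allow the bounds $\pm\infty$. Each finite bound is a root function of a *defining polynomial* that is delineable on $B$.

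The cells constructed in [2, 4, 11, 12, 13] are delineated. In [11] this is enforced by the rule for the property *repr*. Our definition is more liberal than these algorithms: it allows real coefficients and any degree, and it does not require the input polynomials to be delineable.

A delineated cell is open if it is a sector at every level. Otherwise it is nowhere dense.

**Definition 2.2.** A *cover* of a semi-algebraic set $X$ is a finite family of delineated cells contained in $X$ whose union is dense in $X$. The least size of a cover is $N(X)$.

Asking only for density strengthens our lower bounds. If sign-invariant delineated cells for the polynomials defining $X$ exhaust $\mathbb R^n$, then there are at least $N(X)$ of them.

### 2.3. Upper bounds from CAD

For $p\neq0$ of degree at most $D\ge1$,
$$N(\mathbb R^n\setminus Z(p))\le(2D)^{2^n-1}.\tag{1}$$
To see this, we may assume that $p$ is square-free and involves $x_n$. Then $\operatorname{res}_{x_n}(p,\partial p/\partial x_n)$ is non-zero and has degree at most $2D^2$. Over any open cell avoiding its zeros, $p$ is delineable and has at most $D+1$ sectors. Induction on $n$ gives (1).

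For any set defined by $m$ polynomials of degree at most $d$, the same count with Lazard's projection [10] gives $N(X)\le(2md)^{O(2^n)}$. These cells are delineated, because a Lazard section is a root function of a partial derivative that is delineable on the base.

## 3. Counting single cells

### 3.1. Previous work on the number of cells

Davenport and Heintz [7] and Brown and Davenport [3] proved that a CAD can be doubly exponential, the latter with double exponent $n/3-O(1)$. They use alternating quantifiers to define doubly exponentially many points on a line, and the cylindrical arrangement forces a CAD to display these points. A cover by unrelated cells need not display them.

Giving up the cylindrical arrangement does help in some respects. The vertical decomposition of Chazelle et al. [5] has size $m^{O(n)}$ for $m$ polynomials, up to a factor depending on the degree and the dimension. Their bound on that factor is doubly exponential in $n$.

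Recent work improves the individual cell. Projective delineability [12] saves leading coefficients, but keeps the defining polynomials delineable. Auxiliary linear bounds [13] make resultants cheaper. We know of no earlier doubly exponential lower bound for $N(X)$.

Several ingredients below are familiar. Self-crossings of a projected variety contribute factors to iterated discriminants [1, 9]. The count in Section 5 follows the growth of Fourier–Motzkin elimination, and the sums of square roots in Section 6 follow the Swinnerton-Dyer polynomials. The new step is to show that *every* cover must respect these crossings.

### 3.2. Our approach

**Example 3.1.** Order the variables $x_1\prec x_2\prec t_1\prec t_2$. Let $0<x_1<1$ and $x_2>2$, and put $s=\sqrt{x_1+1}$. The graph
$$t_2=st_1+\sqrt{x_2+s}$$
is one cylindrical cell. However, a polynomial vanishing on an open part of it vanishes on all four conjugate sheets
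$$t_2=st_1\pm\sqrt{x_2+s},\qquad t_2=-st_1\pm\sqrt{x_2-s}.$$
These sheets cross above the four graphs
$$t_1=\big(\pm\sqrt{x_2-s}\pm\sqrt{x_2+s}\big)/(2s).$$
An open base on which the polynomial is delineable must avoid these graphs, so at least five cells are needed.

The four new graphs are again conjugate. Since the bases avoid them and are dense, they must occur as bounds one level down. With more variables they can be made to cross in turn, and the argument repeats.

## 4. Descent through the levels

### 4.1. Collisions

**Definition 4.1.** A point $w\in\mathbb R^{j-1}$ is a *collision* of $H\in\mathbb R[x_1,\dots,x_j]$ if, for some $y\in\mathbb R$, every neighbourhood of $(w,y)$ contains two distinct zeros of $H$ that differ only in the last coordinate.

**Lemma 4.1.** *Let $w$ be a collision of $H$, and let $q\in\mathbb R[x_1,\dots,x_j]$ be a non-zero multiple of $H$. Then $q$ is not delineable on any connected open set containing $w$. Moreover, $q$ and $\partial q/\partial x_j$ have a common zero above $w$.*

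*Proof.* If $q$ were delineable, at most one root function would take the value $y$ at $w$. The graphs of the others would miss a neighbourhood of $(w,y)$, contradicting the definition. The second statement follows from Rolle's theorem by passing to the limit. ∎

### 4.2. The counting lemma

Families of cells may contain repetitions. A family *covers $W$ $\mu$-fold* if almost every point of $W$ lies in at least $\mu$ members.

**Lemma 4.2.** *Let $W\subseteq\mathbb R^j$ and $W'\subseteq\mathbb R^{j-1}$ be open and semi-algebraic. Let $S\subseteq W$ have at least $D$ points above almost every point of $W'$. Let $\mathcal C$ be a finite family of open delineated cells, all disjoint from $S$, which covers $W$ $\mu$-fold.*

*(a) The bases of the members of $\mathcal C$ cover $W'$ $D\mu$-fold.*

*(b) Suppose an irreducible polynomial $H$ vanishes on $S$. Then (a) holds already for those members that have a defining polynomial at level $j$ divisible by $H$. Their bases contain no collision of $H$.*

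*Proof.* For almost every $w\in W'$, all but finitely many points of the fibre $W_w$ lie in at least $\mu$ of the open intervals $C_w$, $C\in\mathcal C$. Fix such a $w$ with $|S_w|\ge D$, and let $y\in S_w$.

No interval contains $y$, but the points just above $y$ lie in at least $\mu$ intervals. So $y$ is the lower endpoint of at least $\mu$ intervals. Likewise it is the upper endpoint of at least $\mu$ intervals. This gives at least $2D\mu$ endpoints, which belong to at least $D\mu$ members. This proves (a).

If a defining polynomial $q$ is not divisible by $H$, then $Z(q)\cap Z(H)$ has dimension at most $j-2$. For almost every $w$ it therefore has no point above $w$. Hence each member just counted has a defining polynomial divisible by $H$. Lemma 4.1 completes (b). ∎

Part (b) produces a family to which the lemma can be applied again, provided the next set $S$ consists of collisions of $H$.

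### 4.3. Conjugate sheets

**Lemma 4.3.** *Let $U\subseteq\mathbb R^r$ be open and connected. Let $L$ be a finite Galois extension of $\mathbb R(x_1,\dots,x_r)$ consisting of meromorphic functions on $U$. Let $\theta\in L[x_{r+1},\dots,x_{j-1}]$ have exactly $D$ conjugates, all analytic on $U\times\mathbb R^{j-1-r}$. Then there is an irreducible $H\in\mathbb R[x_1,\dots,x_j]$, of degree $D$ in $x_j$, such that:*

1. *$H$ vanishes on the graphs of all the conjugates;*
2. *$H$ divides every polynomial that vanishes on a non-empty open part of the graph of $\theta$;*
3. *every point at which two distinct conjugates agree is a collision of $H$, and the $D$ values are distinct almost everywhere.*

*Proof.* Take the minimal polynomial of $\theta$ over $\mathbb R(x_1,\dots,x_{j-1})$, clear denominators and remove the content. This gives 1. A polynomial as in 2 has $\theta$ as a root by the identity theorem, so Gauss's lemma gives 2. Distinct conjugates cannot agree on an open set, which gives 3. ∎

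## 5. Lower bounds in fixed dimension

Let $n\ge2$ and $d>2^n$. Put $W_j=(-1,1)\times\mathbb R^{j-1}$ for $j\ge1$, and $W_0=\mathbb R^0$.

### 5.1. Iterated crossings of generic hyperplanes

A *tree of height $h$* is a complete binary tree whose $2^h$ leaves carry distinct labels from $\{1,\dots,d\}$. The two children of a node are unordered. The number of such trees is
$$D_h=\frac{d(d-1)\cdots(d-2^h+1)}{2^{2^h-1}}.$$

Let $A=(A_{i,c})$ be a matrix of indeterminates with rows $1\le i\le d$ and columns $0\le c<n$. Put $x_0=1$. To the leaf $i$ we attach $\theta_i=\sum_cA_{i,c}x_c$. For a tree $T=(T',T'')$ of height $1\le h<n$, define $\Delta_T\in\mathbb Q(A)$ and the affine function $\theta_T(x_1,\dots,x_{n-h-1})$ by
$$\theta_{T'}-\theta_{T''}=\Delta_T\,(x_{n-h}-\theta_T).\tag{2}$$
Thus the sheets of the two children cross above the graph of $\theta_T$.

**Lemma 5.1.** *Every $\Delta_T$ is non-zero, so $\theta_T$ is well defined. The constant term of $\theta_T$ is $\sum_i\gamma_{T,i}A_{i,0}$, summed over the leaves of $T$, where the $\gamma_{T,i}$ are non-zero and independent of column $0$. Distinct trees of the same height give distinct functions.*

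The proof is in Appendix A.

We also need the full projection of this arrangement. Let $\Lambda_n=\{x_n-\theta_i\}_i$. Let $\Lambda_{j-1}$ consist of the members of $\Lambda_j$ not involving $x_j$, together with the non-constant differences of pairs of the other members, each made monic in its highest variable. Induction gives
$$|\Lambda_{n-h}|\le2(d/2)^{2^h}.\tag{3}$$

Choose a rational matrix $\bar A$ with the following properties.

- All coefficients of the $\theta_T$ and of the members of the $\Lambda_j$ are defined at $\bar A$.
- Every $\Delta_T$ is non-zero at $\bar A$. So is the leading coefficient of every difference formed above, including the constant differences.
- Distinct $\theta_T$ of the same height remain distinct at $\bar A$.
- The numbers $\theta_T(\bar A)$ for trees of height $n-1$ lie in $(-1,1)$.

By Lemma 5.1, the last condition holds on a non-empty open set, obtained by making column $0$ small. The other conditions exclude a proper algebraic set.

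### 5.2. Making the hyperplanes conjugate

A univariate polynomial is *Morse* if its critical points are simple and have distinct values. Hilbert proved that for a Morse polynomial $f$ of degree $d$, the polynomial $f(\alpha)-t$ has Galois group $\mathfrak S_d$ over $\mathbb C(t)$ [14, Section 4.4].

Being Morse is a non-empty Zariski-open condition. We may therefore fix a monic Morse polynomial $f$ of degree $d$ with distinct rational roots $\bar\alpha_1,\dots,\bar\alpha_d$. By interpolation, choose $g_c\in\mathbb Q[\alpha]$ of degree less than $d$ with $g_c(\bar\alpha_i)=\bar A_{i,c}$. Define
$$P_\varepsilon=\prod_{\alpha:\ f(\alpha)=\varepsilon x_1}\Big(x_n-\sum_{c=0}^{n-1}g_c(\alpha)\,x_c\Big),\qquad X_\varepsilon=W_n\setminus Z(P_\varepsilon).$$

The product is symmetric in the roots $\alpha$ and has degree at most $d(d-1)$ in them. Only their last elementary symmetric function depends on $x_1$. So $P_\varepsilon$ is a polynomial of degree less than $2d$, with rational coefficients when $\varepsilon$ is rational. The polynomial $P_0$ is a product of $d$ rational linear polynomials.

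**Theorem 5.1.** *Let $n\ge2$ and $d>2^n$. For all sufficiently small rational $\varepsilon>0$, the following hold in the ordering $x_1\prec\dots\prec x_n$.*

*(a) $P_\varepsilon$ is irreducible over $\mathbb C$, and $N(X_\varepsilon)\ge\prod_{h=0}^{n-1}D_h$.*

*(b) $X_\varepsilon$ has a cover by at most $\prod_{h=0}^{n-1}\big(2(d/2)^{2^h}+1\big)$ disjoint, cylindrically arranged open cells.*

*(c) $N(X_0)\le(d+2)^{3n}$.*

*For fixed $n$, both products are $(1+O(1/d))\,2^n(d/2)^{2^n-1}$.*

*Proof.* For small $\varepsilon$ the roots $\alpha_i(x_1)$ of $f(\alpha)=\varepsilon x_1$ are real and analytic on $[-1,1]$. As $\varepsilon\to0$, the matrix $A(x_1)=(g_c(\alpha_i(x_1)))$ tends to the constant $\bar A$ in the $C^1$ norm. Write $\theta_T^\varepsilon$ for the result of substituting $A(x_1)$ into $\theta_T$. Identity (2) persists, with $\Delta_T$ nowhere zero.

(a) The field $L=\mathbb R(x_1,\alpha_1,\dots,\alpha_d)$ has Galois group $\mathfrak S_d$ over $\mathbb R(x_1)$. This group acts transitively on the trees of each height. For $2\le j\le n$, the functions $\theta_T^\varepsilon$ of height $n-j$ therefore form one conjugacy class. They are pairwise distinct, because their limits are.

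Let $S_j\subseteq W_j$ be the union of their graphs, and let $H_j$ be given by Lemma 4.3. We may take $H_n=P_\varepsilon$. This polynomial is irreducible over $\mathbb C$ as well, since the Galois group over $\mathbb C(x_1)$ is the same.

For $T$ of height $n-1$, the function $x_1-\theta_T^\varepsilon(x_1)$ is strictly increasing on $[-1,1]$ and has a zero near $\theta_T(\bar A)$. These zeros form a set $S_1\subseteq W_1$ of $D_{n-1}$ points. By (2) and Lemma 4.3, $S_{j-1}$ consists of collisions of $H_j$ for $2\le j\le n$.

Now take any cover of $X_\varepsilon$. Its open members avoid $S_n$ and cover $W_n$ one-fold. Apply Lemma 4.2(b) for $j=n,\dots,2$, and then Lemma 4.2(a) for $j=1$. The resulting family covers the point $W_0$ at least $D_0\cdots D_{n-1}$ times. Its members come from distinct members of the original cover.

(b) Substitute $A(x_1)$ into the sets $\Lambda_j$. Each member of $\Lambda_1$ becomes strictly increasing, so their zeros cut $(-1,1)$ into at most $|\Lambda_1|+1$ intervals.

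Suppose no member of $\Lambda_{j-1}$ has a zero on an open delineated cell $B\subseteq W_{j-1}$. Then the members of $\Lambda_j$ involving $x_j$ have pairwise disjoint graphs over $B$. They cut the cylinder into at most $|\Lambda_j|+1$ sectors, on which no member of $\Lambda_j$ vanishes.

The product of these members is symmetric in the $\alpha_i$. Its coefficients therefore lie in $\mathbb Q(x_1)$, and they have no poles on $[-1,1]$. Multiplying by their least common denominator gives a polynomial delineable on $B$, so the sectors are delineated. The count follows from (3).

(c) This is the vertical decomposition [5], which here corresponds to the *biggest cell* ordering of [11]. The set $X_0$ is a union of at most $(d+1)^n$ open polyhedra, each given by at most $d+2$ inequalities.

In such a polyhedron, choose which lower bound on the highest variable is largest and which upper bound is smallest. There are at most $(d+2)^2$ choices. Each choice is strictly valid, with a non-empty interval, over an open polyhedron again given by at most $d+2$ inequalities. Recursing through the $n$ levels proves (c). ∎

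### 5.3. Nonsingular hypersurfaces

The hypersurface $Z(P_\varepsilon)$ crosses itself. Adding a small positive multiple of $\partial^2P_\varepsilon/\partial x_n^2$ replaces each double crossing by a pair of folds. Folds also produce collisions, and they survive further perturbation.

**Theorem 5.2.** *Let $n\ge3$ and $d>2^n$. Among the real polynomials of degree at most $2d$ in $x_1\prec\dots\prec x_n$, there is a non-empty open set of nonsingular polynomials $Q$ with*
$$N(\mathbb R^n\setminus Z(Q))\ \ge\ (d-2^n)\prod_{h=1}^{n-1}D_h.$$

The proof is in Appendix B. For fixed $n$, the bounds of both theorems match (1) up to a constant factor.

## 6. Lower bounds in bounded degree

### 6.1. The constraints

We now iterate Example 3.1. For $k\ge1$ use the $3k+3$ variables
$$x_1\prec x_2\prec t_1\prec\dots\prec t_{k+1}\prec w_1\prec\dots\prec w_k\prec v_2\prec\dots\prec v_{k+1},$$
and write $w_0=x_2$ and $v_1=t_1$. Let $U=\{0<x_1<1,\ x_2>k(k+1)\}$. Define $V_k$ by $(x_1,x_2)\in U$, by
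$$w_j>w_{j-1},\qquad (w_j-w_{j-1})^2=x_1+j,\qquad v_{j+1}=t_{j+1}-(w_j-w_{j-1})\,v_j\tag{4}$$
for $1\le j\le k$, and by $v_{k+1}>0$ and $v_{k+1}^2=w_k$.

These constraints determine all later coordinates as analytic functions of $(x_1,x_2,t_1,\dots,t_k)\in U\times\mathbb R^k$. So $V_k$ is a single cylindrical cell with analytic bounds.

### 6.2. The lower bound

**Theorem 6.1.**

*(a) In the ordering above, every cover of $V_k$ contains at least $2^{2^k}$ cells that each have a defining polynomial of degree at least $2^{2^k}$.*

*(b) Fix $\delta>0$. For all large $n$ there is a cylindrical cell $V\subseteq\mathbb R^n$ with analytic bounds such that $N(V)\ge2^{2^{(1-\delta)n}}$ in the given ordering. It has a quantifier-free definition by $O_\delta(n)$ polynomials of degree $O_\delta(1)$, with integer coefficients of $O_\delta(\log n)$ bits.*

*Proof.* (a) *The field.* For $1\le j\le k$ and $e\in\{\pm1\}^k$, consider the positive analytic functions on $U$
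$$s_j=\sqrt{x_1+j},\qquad a_e=\sqrt{x_2+e_1s_1+\dots+e_ks_k}.$$
Put $K=\mathbb R(x_1,x_2,s_1,\dots,s_k)$ and $L=K(a_e:e\in\{\pm1\}^k)$. The field $L$ is a splitting field over $\mathbb R(x_1,x_2)$, hence Galois over it.

We use a standard fact about fields of characteristic zero. If no non-empty subproduct of some elements is a square, then their square roots are linearly independent over the field, and every change of their signs defines an automorphism.

The fact applies to the $x_1+j$ over $\mathbb R(x_1,x_2)$. It also applies to the $a_e^2$ over $K$, since these are distinct monic linear polynomials in $x_2$ over $\mathbb R(x_1,s_1,\dots,s_k)$.

Extend the automorphism of $K$ that negates only $s_j$ to $L$, and compose it with a sign change of the $a_e$. This gives an automorphism $\tau_j$ that negates only $s_j$ among the $s_i$, and sends each $a_e$ to $a_{e'}$, where $e'$ is $e$ with entry $j$ negated.

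*The sheets.* Regard $v_1=t_1$ and $v_{j+1}=t_{j+1}-s_jv_j$ as elements of $L[t_1,\dots,t_{k+1}]$. Define
$$b_{k+1}=a_{(1,\dots,1)},\qquad b_j=\frac{\tau_jb_{j+1}-b_{j+1}}{2s_j},\qquad \theta_j=t_j-v_j+b_j.$$
Then $\theta_j\in L[t_1,\dots,t_{j-1}]$. The projection of $V_k$ to the first $k+3$ coordinates is the graph $t_{k+1}=\theta_{k+1}$.

We have $\theta_{j+1}=s_jv_j+b_{j+1}$, and $\tau_j$ fixes $v_j$. Hence
$$\theta_{j+1}-\tau_j\theta_{j+1}=2s_j\,(t_j-\theta_j).\tag{5}$$
Let $S_j$ be the union of the graphs of the conjugates of $\theta_j$, and let $H_j$ be given by Lemma 4.3. Applying every automorphism to (5) shows that $S_j$ consists of collisions of $H_{j+1}$.

Unwinding the recursion gives
$$\theta_1=b_1=\frac1{2^ks_1\cdots s_k}\sum_{e\in\{\pm1\}^k}\pm\,a_e .$$
The $2^k$ signs can be changed independently, and different choices give different sums. So $\theta_1$ has at least $2^{2^k}$ conjugates, and $H_1$ has at least that degree.

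*The count.* Project a cover of $V_k$ to the first $k+3$ coordinates. Each cell becomes a section contained in the graph of $\theta_{k+1}$. The open bases of these sections cover $U\times\mathbb R^k$ one-fold.

By Lemma 4.3, the corresponding defining polynomials are divisible by $H_{k+1}$. By Lemma 4.1, these bases therefore avoid $S_k$.

Apply Lemma 4.2(b) at the levels of $t_k,\dots,t_1$, taking $D=1$ until the last step and $D=2^{2^k}$ there. We obtain at least $2^{2^k}$ members of the cover with a defining polynomial divisible by $H_1$.

(b) Fix an integer $\ell>2/\delta$ and let $k$ be a multiple of $\ell$. Project $V_k$ by forgetting $w_j$ and $v_{j+1}$ whenever $\ell\nmid j$. The image has $k+3+2k/\ell$ coordinates and is again an analytic graph over $U\times\mathbb R^k$. Its projection to the first $k+3$ coordinates is unchanged, so the proof of (a) applies to it.

Group the constraints (4) into blocks of $\ell$ consecutive indices. Each forgotten variable occurs in only one block, so it can be eliminated within that block. All blocks are copies of one formula depending only on $\ell$, with the variables renamed and $x_1$ shifted by an integer at most $k$.

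Fix one quantifier-free equivalent of that formula, with its forgotten variables existentially quantified. Its copies give the stated bounds on number, degree and coefficients. Finally take the largest $k$ with $k+3+2k/\ell\le n$, and append unconstrained variables. For large $n$ we have $k\ge(1-\delta)n$. ∎

## 7. Qualitative observations

### 7.1. Conflict explanations

A satisfiability solver need not cover the solution set of its input. The bound nevertheless transfers to refutations in the MCSAT framework used in [11].

Replace each strict inequality $g>0$ defining $V_k$ by $gu=1$ and $u=u'^2$, with new variables ordered last. These $g$ are linear, so all the resulting equations have degree at most two. Let $F$ be the sum of their squares. Then $Z(F)$ projects onto $V_k$.

**Corollary 7.1.** *Run MCSAT on the unsatisfiable quartic constraint $z^2+F<0$ in $5k+12$ variables, using this fixed ordering with $z$ last. Suppose that each conflict in $z$ is explained by a delineated cell on which $z^2+F$ is delineable, as in [11, Section 7.1]. Then a refutation needs at least $2^{2^k}$ explanations.*

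*Proof.* Suppose a point lies in none of these cells. Evaluate all atoms not involving $z$ at that point, and make the input atom true. This assignment satisfies every learned clause, which is impossible after a refutation. So the cells exhaust the space.

The number of real roots of $z^2+F$ is constant on each cell. Hence each cell lies in $Z(F)$ or is disjoint from it. Those in $Z(F)$ project to a cover of $V_k$. ∎

The constraint is obviously unsatisfiable, since its left side is a sum of squares. The corollary measures a limit of this style of explanation.

### 7.2. Choosing the best fixed ordering

The set $V_k$ is a single delineated cell if $t_2,\dots,t_{k+1}$ are moved to the end of the ordering. As for CAD [3], there are also inputs for which no fixed ordering helps.

**Corollary 7.2.** *For $n=3k+3$ there is a set of $O(n^5)$ polynomials of degree at most two such that, in any one variable ordering, at least $2^{2^k}$ sign-invariant delineated cells are needed to exhaust $\mathbb R^n$.*

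*Proof.* Take the polynomials defining $V_k$ under all permutations of the variables. The middle constraints in (4) give $O(kn^3)$ polynomials. The others have boundedly many shapes, each in at most five variables. In every ordering this set contains the polynomials of a correctly ordered copy of $V_k$. ∎

### 7.3. Changing the ordering from cell to cell

Lemma 4.2 needs a common ordering. For cells derived in the proof system of [11, Section 4], a weaker bound survives without one.

**Proposition 7.1.** *Let $\mathcal P$ consist of the polynomial $P_\varepsilon$ of Theorem 5.1 under all $n!$ permutations of the variables. Suppose finitely many cells have dense union in $\mathbb R^n$, and each is derived to be sign-invariant for $\mathcal P$ in that proof system, using its own ordering. Then there are more than $D_{n-1}$ cells. For fixed $n$ this is $\Omega(d^{2^{n-1}})$.*

*Proof.* Consider an open cell, and rename the variables so that its ordering is the standard one. The equational constraint rule requires a section and is unavailable. Both other rules for the sign-invariance of an irreducible polynomial require its delineability. The only rule for delineability in turn requires sign-invariance to be derived for every irreducible factor of its leading coefficient and discriminant.

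Use $H_j$ and $S_j$ from the proof of Theorem 5.1. Suppose sign-invariance is derived for a $\mathbb Q$-irreducible multiple $q$ of $H_j$ of level $j\ge2$. This holds for $j=n$.

By Lemma 4.1, the product of the leading coefficient and discriminant of $q$ vanishes on $S_{j-1}$. If $j\ge3$, Lemma 4.3 shows that one of its irreducible factors is a multiple of $H_{j-1}$, and we continue. At $j=2$ we obtain a non-zero univariate polynomial that vanishes on $S_1$ and is sign-invariant on the open cell.

So the projection of each open cell to some coordinate axis is an interval avoiding $S_1$. The cell therefore meets at most one of the boxes $I^n$, where $I$ runs through the $D_{n-1}+1$ components of $\mathbb R\setminus S_1$. Each box must meet an open cell. ∎

## 8. Conclusions and future work

### 8.1. Future work

We do not know whether a doubly exponential bound holds for arbitrary delineated cells when each cell chooses its own ordering. Proposition 7.1 covers only cells derivable in the existing proof system.

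We have also not bounded the coefficient sizes in Section 5, nor determined whether quadratic constraints alone can reach the double exponent $n-o(n)$.

### 8.2. Conclusion

In a fixed ordering, covers by single cells have the same worst-case exponent in the degree as a full CAD. With a sufficiently large constant degree, they also come arbitrarily close to its double exponent in the dimension. Better root orderings, auxiliary polynomials and overlapping cells cannot change this.

The lower bounds on $N(X)$ use only one consequence of delineability: real roots of a defining polynomial may not collide above an open base. To avoid these bounds, a notion of cell must permit such collisions.

## References

1. L. Busé, B. Mourrain. Explicit factors of some iterated resultants and discriminants. *Math. Comp.* 78 (2009).
2. C. W. Brown. Open non-uniform cylindrical algebraic decompositions. *ISSAC 2015*.
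3. C. W. Brown, J. H. Davenport. The complexity of quantifier elimination and cylindrical algebraic decomposition. *ISSAC 2007*.
4. C. W. Brown, M. Košta. Constructing a single cell in cylindrical algebraic decomposition. *J. Symbolic Comput.* 70 (2015).
5. B. Chazelle, H. Edelsbrunner, L. J. Guibas, M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. *Theoret. Comput. Sci.* 84 (1991).
6. G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *LNCS* 33 (1975).
7. J. H. Davenport, J. Heintz. Real quantifier elimination is doubly exponential. *J. Symbolic Comput.* 5 (1988).
8. D. Jovanović, L. de Moura. Solving non-linear arithmetic. *IJCAR 2012*.
9. D. Lazard, S. McCallum. Iterated discriminants. *J. Symbolic Comput.* 44 (2009).
10. S. McCallum, A. Parusiński, L. Paunescu. Validity proof of Lazard's method for CAD construction. *J. Symbolic Comput.* 92 (2019).
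11. J. Nalbach, E. Ábrahám, P. Specht, C. W. Brown, J. H. Davenport, M. England. Levelwise construction of a single cylindrical algebraic cell. *J. Symbolic Comput.* 123 (2024). arXiv:2212.09309.
12. J. Nalbach, L. Michel, E. Ábrahám, C. W. Brown, J. H. Davenport, M. England, P. Mathonet, N. Zénaïdi. Projective delineability for single cell construction. *SC² 2025*. arXiv:2508.00512.
13. V. Promies, J. Nalbach, E. Ábrahám, P. Wagner. More is less: adding polynomials for faster explanations in NLSAT. arXiv:2512.14269.
14. J.-P. Serre. *Topics in Galois Theory*. Jones and Bartlett, 1992.

## Appendix A. Proof of Lemma 5.1

We show by induction on the height $h$ that
$$\theta_T=\sum_{c=0}^{n-h-1}\Big(\sum_{i\in T}\gamma_{T,i}A_{i,c}\Big)x_c,\qquad \gamma_{T,i}=\pm\prod_v\Delta_v^{-1}.$$
Here $v$ runs through the inner nodes above the leaf $i$, and $\gamma_{T,i}$ involves only the columns $\ge n-h$.

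The case $h=0$ is the definition. For $T=(T',T'')$, the induction hypothesis gives
$$\Delta_T=\sum_{i\in T'}\gamma_{T',i}A_{i,n-h}-\sum_{i\in T''}\gamma_{T'',i}A_{i,n-h}.$$
This is a linear form in column $n-h$, with non-zero coefficients that involve only later columns. So $\Delta_T\ne0$, and (2) gives the formula.

It remains to recover $T$ from $\theta_T$. The constant term determines the leaves and the $\gamma_{T,i}$. Suppose two leaves $i\neq i'$ have their lowest common ancestor at height $g$. In $\gamma_{T,i}/\gamma_{T,i'}$ the factors of height at least $g$ cancel.

If $g=1$, the ratio is constant. If $g>1$, the smallest column on which the ratio depends is $n-g+1$: that column occurs only in the two factors of height $g-1$, and these use disjoint rows. So the ratio determines $g$. These heights, for all pairs of leaves, determine the tree. ∎

## Appendix B. Proof of Theorem 5.2

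We repeat the descent near finitely many points, and use analytic continuation in place of the Galois group.

### B.1. Marked points

Work first over $\mathbb Q(A)$. Let $Z_0$ be a point, and for $1\le j<n$ let
$$Z_j=\{(z,\theta_T(z)) : z\in Z_{j-1},\ T\text{ of height }n-j\}.$$

**Claim.** *For $z\in Z_{n-1}$, no three of the values $\theta_i(z)$ coincide, and at least $d-2^n$ of them differ from all the others.*

The point $z$ involves fewer than $2^n$ rows of $A$. For any other row $i$, the entry $A_{i,0}$ occurs in $\theta_i(z)$ and in no other value. This proves the second assertion.

For the first, call a non-zero affine form in $x_1,\dots,x_j$ *light* if its coefficients involve fewer than $2^{n-j}$ rows. We show by induction on $j$ that no light form vanishes at a point of $Z_j$. This is clear for $j=0$.

For $j\ge1$, substitute $x_j=\theta_T$ into a light form. The result involves fewer than $2^{n-j+1}$ rows. It is non-zero, since otherwise the form would be a multiple of $x_j-\theta_T$, whereas $\theta_T$ depends on $2^{n-j}$ rows by Lemma 5.1. So the result is light and the induction hypothesis applies.

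If the values of three rows $a,b,c$ coincided at $z$, then $\theta_{(a,b)}-\theta_{(a,c)}$ would vanish at a point of $Z_{n-2}$. This form is non-zero and involves three rows, so it is light. This proves the claim.

Choose $\bar A$ so that the claim also holds at $\bar A$, which excludes one more proper algebraic set. Fix a small $\varepsilon>0$ and put $P=P_\varepsilon$. From now on $Z_1=S_1$, and the later $Z_j$ are formed using the $\theta_T^\varepsilon$. By continuity the claim still holds.

### B.2. Complex parameter spaces

For $1\le h\le n-2$, let $M_h$ be the set of tuples
$$m=(x;\beta)=(x_1,\dots,x_{n-h-1};\ \beta_1,\dots,\beta_{2^h})$$
of complex numbers such that $\varepsilon x_1$ is not a critical value of $f$, and the $\beta_i$ are distinct roots of $f(\beta)=\varepsilon x_1$. This is a complex manifold with local coordinates $x$. It is connected, because the monodromy group is $\mathfrak S_d$.

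Place the rows $(g_c(\beta_i))_c$ at the leaves of a tree, from left to right. Where all $\Delta_v$ are non-zero, (2) defines a holomorphic function $\theta(m)$. For $h\ge2$, the *children* of $m$ are the points $(x,\theta(m);\beta')$ and $(x,\theta(m);\beta'')$ of $M_{h-1}$, where $\beta'$ and $\beta''$ are the two halves of $\beta$.

Let $M_h^\circ$ be the set where all $\Delta_v$ are non-zero and, in addition:

- for $h=1$, the common root of the two sheets above $(x,\theta(m))$ is exactly a double root of $P$;
- for $h\ge2$, both children lie in $M_{h-1}^\circ$.

Order every tree by putting first, at each node, the child with the smallest label. For a real point $w$ with $|w_1|<1$, let $m(w,T)$ consist of $w$ and the roots $\alpha_i(w_1)$ at the leaves of $T$.

By the claim and induction, $m(z,T)\in M_h^\circ$ for all $z\in Z_{n-h-1}$ and all $T$ of height $h$. Thus $M_h^\circ$ is non-empty and arises from $M_h$ by successively deleting zero sets of holomorphic functions. It is therefore connected.

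### B.3. Perturbed sheets

For $\eta>0$, consider the real polynomials $Q$ of degree at most $2d$ with
$$\big\|Q-P-\eta^2\,\partial^2P/\partial x_n^2\big\|<\eta^3,\tag{6}$$
in any fixed norm on coefficients. On each relatively compact open subset of $M_h^\circ$, for small $\eta$, we define a holomorphic function $\theta^Q$. It will be real at real points, and will tend to $\theta$ as $\eta\to0$, uniformly in $m$ and $Q$.

*Height one.* Fix $m$, and let $r_1,r_2$ be its two sheets. They are affine in $x_{n-1}$ because $n\ge3$. Use the affine coordinates
$$u=x_n-(r_1+r_2)/2,\qquad v=(r_1-r_2)/2$$
on the $(x_{n-1},x_n)$-plane. Then $P=(u^2-v^2)E(u,v)$ with $E(0,0)\ne0$, and $\partial/\partial x_n=\partial/\partial u$. By (6),
$$G(u,v):=\frac{Q(\eta u,\eta v)}{\eta^2E(0,0)}=u^2-v^2+2+O(\eta),$$
locally uniformly in $(m,u,v)$.

For the limit function, the system $G=\partial G/\partial u=0$ has the non-degenerate solution $(0,\sqrt2)$. For small $\eta$ there is thus a unique nearby solution, holomorphic in $m$. Let $\theta^Q(m)$ be its $x_{n-1}$-coordinate.

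At real $m$ the solution is real, and both $\partial G/\partial v$ and $\partial^2G/\partial u^2$ are non-zero there. The zero set of $G$ is then locally a graph $v=\varphi(u)$ with a strict extremum. Hence $(x,\theta^Q(m))$ is a collision of $Q$.

*Greater heights.* Let $\theta^Q(m)$ be the solution $y$ near $\theta(m)$ of
$$\theta^Q(x,y;\beta')=\theta^Q(x,y;\beta'').\tag{7}$$
The limit equation is affine in $y$ with non-zero slope. By Rouché's theorem, (7) has a unique solution in a small disc, and this solution is simple. It is therefore holomorphic in $m$, real at real points, and convergent to $\theta(m)$.

### B.4. The descent

We replace the sets $W_j$ and $S_j$ of Section 5 by local versions. Put $W_n=\mathbb R^n$ and $S_n=Z(Q)$.

Let $W_{n-1}$ be a union of balls around the points of $Z_{n-1}$, so small that $P$ has at least $d-2^n$ simple real roots above every point of its closure. For $j=n-1,\dots,2$, let $W_{j-1}$ be a union of balls around the points of $Z_{j-1}$. Choose them so small that, for $w$ in their closure and $T$ of height $n-j$,
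$$m(w,T)\in M_{n-j}^\circ\qquad\text{and}\qquad(w,\theta_T^\varepsilon(w))\in W_j.$$
Choose a connected, relatively compact open set $M'_{n-j}\subseteq M_{n-j}^\circ$ containing all these points $m(w,T)$.

For sufficiently small $\eta$, every $Q$ satisfying (6) has the following properties.

- It has at least $d-2^n$ real roots above each point of $W_{n-1}$.
- For $2\le j<n$, the $D_{n-j}$ analytic functions $\theta_T^Q(w)=\theta^Q(m(w,T))$ are pairwise distinct as functions on each ball of $W_{j-1}$. Their graphs lie in $W_j$. Let $S_j$ be the union of these graphs.
- For $T=(T',T'')$ of height $n-1$, the function $\theta^Q_{T'}-\theta^Q_{T''}$ has a zero near the corresponding point of $Z_1$, because its limit changes sign there. Choosing one zero for each $T$ gives a set $S_1\subseteq W_1$ of $D_{n-1}$ points.

Now restrict to those $Q$ that define a nonsingular complex projective hypersurface of degree $2d$. They form a dense open subset of the ball (6), and they are irreducible. Put $H_n=Q$. By B.3, the set $S_{n-1}$ consists of collisions of $H_n$.

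Let $2\le j<n$. Suppose an irreducible $H_{j+1}$ vanishes on $S_{j+1}$, and that $S_j$ consists of its collisions. The resultant of $H_{j+1}$ and its $x_{j+1}$-derivative is non-zero, and it vanishes on $S_j$ by Lemma 4.1. One of its irreducible factors $H_j$ therefore vanishes on the graph of some $\theta_T^Q$ over a ball.

The holomorphic function $H_j(x,\theta^Q(m))$ then vanishes on a real coordinate ball in the connected manifold $M'_{n-j}$. So it vanishes identically, and $H_j$ vanishes on all of $S_j$. By (7), or by the choice of $S_1$ when $j=2$, the set $S_{j-1}$ consists of collisions of $H_j$.

Finally, take the open members of any cover of $\mathbb R^n\setminus Z(Q)$. Apply Lemma 4.2(b) for $j=n,\dots,2$ and Lemma 4.2(a) for $j=1$. This gives at least $(d-2^n)D_1\cdots D_{n-1}$ members. ∎
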